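# A label-efficient estimator of the whole Bayes risk curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sample test reports whether two distributions differ. How much they differ is described by the curve of cost-sensitive Bayes risks, which determines the Bayes error and the optimal ROC curve. We study the estimation of this curve when features are cheap and only $m$ binary labels can be queried. We introduce a three-stage framework built on a *square-root query*, which keeps labeling a neighborhood while its label imbalance after $t$ labels exceeds roughly $\sqrt t$.

Let the pool size tend to infinity first. Then, for every distribution on $\mathbb R^d$, the framework estimates each point of the normalized curve with mean squared error at most $(1+o(1))\log m/(\sqrt{2\pi e}\,m)$. Its mean squared error in supremum norm is at most twice this bound. No query scheme has a smaller worst-case pointwise constant, even at the point that gives the Bayes error. On $[0,1]^d$, $\beta$-Hölder smoothness of the posterior only multiplies the constant by $d/(2\beta+d)$. For features with $k$ possible values, we also determine the minimax risk up to universal constants for every pool size and label budget.

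## 1 Introduction

Two-sample problems compare the distribution of a feature $S$ in the groups $Z=0$ and $Z=1$. Li et al. (2022) introduced a version in which a large pool of features is available but each label is expensive. Their example is the validation of smartphone biomarkers against brain imaging. Their *bimodal query* labels the points that a classifier considers most extreme and passes them to the Friedman–Rafsky (FR) test. For an idealized two-point feature distribution, they show that the mean of a variant of the FR statistic converges at a dimension-free rate.

Rejecting the null hypothesis is only the first step in validating a biomarker. The analyst also needs to know what sensitivity and specificity it can attain in the population. A statistic computed on an enriched sample does not reveal this, because enrichment deliberately exaggerates the separation. Uniform labeling does not solve the problem either, since estimates of the Bayes error can then converge arbitrarily slowly (Antos et al., 1999). We show that label queries can measure the population separation at a nearly parametric rate in every dimension, and we find the best possible constant.

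**Contributions.** We estimate the curve $U(c)=\mathrm E\,|2p(Z=1\mid S)-1-c|$, which encodes all cost-sensitive Bayes risks.

1. For unlimited pools and arbitrary distributions on $\mathbb R^d$, the pointwise minimax risk is asymptotic to $\log m/(\sqrt{2\pi e}\,m)$. One set of queries attains this bound at all $c$, and attains twice this bound in supremum norm (Theorem 3).
2. The constant comes from an optimal stopping problem whose solution is a square-root boundary. This gives both the query scheme (Theorem 1) and a matching lower bound against all adaptive schemes (Theorem 2).
3. For $k$ feature values and a pool of size $n\ge m$, where $k,m\ge2$, the minimax risk for the whole curve has order
$$\min\Big\{1,\ \frac{\log (k\wedge m)}{m}+\frac{k}{n\log(2+mk/n)}\Big\}$$
(Theorem 4).

**Related literature.** Li et al. (2024) give a sequential version of the bimodal test. With fully labeled data, the FR statistic estimates a divergence that brackets the Bayes error (Henze and Penrose, 1999; Berisha et al., 2016). The rate $k/(n\log k)$ for the $L_1$ distance is due to Valiant and Valiant (2011) and Jiao et al. (2018); it corresponds to $m=n$ in Theorem 4. Blum and Hu (2018) and Backurs et al. (2020) show that, for some classes, label queries make the best achievable error cheaper to estimate than to attain. Ishida et al. (2023) and Ushio et al. (2025) estimate the Bayes error from soft or repeated labels.

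The closest technical work concerns nested expectations. At one threshold, multilevel Monte Carlo has risk $O(\log^2m/m)$ without a margin condition (Giles and Goda, 2019, Theorem 2). Giles and Haji-Ali (2019) combine multilevel estimates with adaptive inner sampling. The preprint arXiv:2612.50848 compares adaptive and preassigned sampling, and records matching upper and lower bounds for a fixed kink from earlier work. We therefore do not claim the order of the risk at a single threshold as new. Our contributions are the exact constant, its attainment along the whole curve, and the dependence on the pool size.

Adaptive sampling from a population of coins is also studied by Wang et al. (2022) and by Lee and Valiant (2021). The latter use random-walk stopping rules and coin-by-coin lower bounds, as we do. We borrow square-root boundary calculations (Breiman, 1967; Shepp, 1967), inverse binomial sampling (Haldane, 1945), bias correction by approximation (Lepski et al., 1999), and oscillating priors from deconvolution (Fan, 1991).

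## 2 Problem Statement

Let $(S_i,Z_i)_{i=1}^n$ be i.i.d., with $Z_i\in\{0,1\}$. A *scheme* observes all the features and queries at most $m$ labels. Its choices may be randomized and may depend on earlier answers. Write
$$\theta(s)=2p(Z=1\mid s)-1,\qquad U(c)=\mathrm E|\theta(S)-c|\quad(-1\le c\le1),\qquad \gamma=\frac1{\sqrt{2\pi e}} .$$
If a false positive costs $1+c$ and a false negative costs $1-c$, the Bayes risk is $(1-c\,\mathrm E\theta-U(c))/2$, where $\mathrm E\theta=1-U(1)$. In particular, the Bayes error is $(1-U(0))/2$. See Reid and Williamson (2011) for the relations among risk curves, ROC curves and divergences.

We measure the error of an estimate $\hat U$ in three ways, in increasing order of size:
$$e_0=\mathrm E(\hat U(0)-U(0))^2,\qquad e_{\rm pt}=\sup_c\mathrm E(\hat U(c)-U(c))^2,\qquad e_\infty=\mathrm E\sup_c(\hat U(c)-U(c))^2 .$$
Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

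## 3 A framework for label-efficient estimation of the risk curve

Partition the feature space into small cells. A *coin* is a uniformly chosen pool point. To *flip* it, query a uniformly chosen pool point of the same cell, with replacement, and record $X=2Z-1$. Given the pool and the coin, the flips are i.i.d., and their mean $\theta$ is the cell average of $2Z-1$. Each coin also carries a visible prediction $\hat\theta\in[-1,1]$ supplied by a classifier. The choice $\hat\theta=0$ is allowed.

The main tool is a cheap screen for coins whose mean differs from a reference value $r$.

**Square-root query at reference $r$ and scale $\delta$.** The parameters are $a>1$, $T_0$, $\rho_0$, and an interval $[\lambda_0,\lambda_1]$. With probability $\rho_0$, pass the coin immediately. Otherwise, draw $\lambda\in[\lambda_0,\lambda_1]$ with density proportional to $\lambda$, and track
$$W_t=\sum_{i\le t}(X_i-r+r\epsilon_i).$$
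Here the $\epsilon_i$ are independent random signs that normalize the variance. The coin *fails* at the first $t\ge(\lambda\delta)^{-2}$ with $|W_t|\le a\sqrt t$. It *passes* if, before that, $t\ge T_0/\delta^2$ or $|W_t|\ge T_0/\delta$.

Like the bimodal query, this rule spends labels where the imbalance is large. We then reweight the coins that pass, so that the estimate describes the original population.

> **Algorithm 1: A three-stage framework for estimating $U$**
>
> **input** the pool, the budget $m$, and a bound $\delta_0$ on the classifier's root mean squared error
>
> **output** a curve $\hat U$
>
> **First stage: model $\theta(s)$ and place knots.** Train $\hat\theta$ on a small uniformly labeled set. Estimate the means of a few coins accurately. These estimates, together with $\pm1$, are the *knots*.
>
> **Second stage: square-root query.** Write $U$ at each knot as a telescoping sum over scales. Apart from a few exceptional scales, estimate its terms from screened and reweighted coins. Nearby knots share their coins.
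>
> **Third stage: fill the gaps.** Interpolate linearly between the knots, and subtract a multilevel estimate of the interpolation error.

Appendix A specifies every parameter and estimator.

## 4 Theoretical analysis of the three-stage framework

Section 4.1 bounds the risk of the framework, and Section 4.2 gives the matching lower bound. Section 4.3 applies them to distributions on $\mathbb R^d$. Section 4.4 treats finite pools.

### 4.1 Risk of the square-root query

In the *coin model*, independent coins $(\theta,\hat\theta)\in[-1,1]^2$ are drawn from an arbitrary law, and $U(c)=\mathrm E|\theta-c|$. Put $\Delta^2=\mathrm E(\hat\theta-\theta)^2$.

**Theorem 1.** *For every $\varepsilon>0$ there is $L_0$ with the following property. If $\delta_0\le1$ and $L:=\log(\delta_0\sqrt m)\ge L_0$, then Algorithm 1 uses at most $m$ flips in the coin model and satisfies*
$$\max\{e_{\rm pt},\,e_\infty/2\}\le\Big(1+\varepsilon+\varepsilon\frac{\Delta^2}{\delta_0^2}\Big)\frac{2\gamma L}{m}.$$

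A coin at distance $y$ from the reference passes with probability roughly proportional to $y^2$. Its reweighted contribution therefore has a second moment that does not depend on $y$. The price of this is the time spent on coins whose mean equals the reference, and the best price is approached as $a\downarrow1$. See Appendix A for the proof.

### 4.2 No query scheme has a smaller constant

**Theorem 2.** *For every $\varepsilon>0$ there is $k_0$ with the following property. Let $k_0\le k\le m$, and let $S$ be uniform on $k$ given points. There is a prior on functions with $|\theta|\le\sqrt{k/m}/\log k$ under which every scheme, for every pool size, has average error*
$$e_0\ge(1-\varepsilon)\,\gamma\,\frac{\log k}{m}.$$

The proof, in Appendix B, bounds the Fisher information gained per label. It uses an explicit function that vanishes exactly inside the square-root boundary.

### 4.3 The exact minimax risk for large pools

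For a class $\mathcal P$ of distributions and $\star\in\{0,{\rm pt},\infty\}$, define
$$\mathcal R_\star(m)=\inf\ \sup_{P\in\mathcal P}\ \limsup_{n\to\infty}\ e_\star ,$$
where the infimum is over sequences of schemes indexed by $n$. We consider two classes:

- all distributions on $\mathbb R^d\times\{0,1\}$, for which we set $\alpha=1$;
- all distributions on $[0,1]^d\times\{0,1\}$ with $\theta$ in a fixed centered Hölder ball of order $\beta>0$, for which we set $\alpha=d/(2\beta+d)$.

The feature distribution is unrestricted in both classes.

**Theorem 3.** *For either class, as $m\to\infty$,*
$$\mathcal R_0(m)\sim\mathcal R_{\rm pt}(m)\sim\frac{\alpha}{\sqrt{2\pi e}}\,\frac{\log m}{m},\qquad \mathcal R_0(m)\le\mathcal R_\infty(m)\le(2+o(1))\,\mathcal R_0(m).$$
*Algorithm 1 attains all the upper bounds with one set of queries. In particular, the minimax risk for the Bayes error is asymptotic to $\alpha\log m/(4\sqrt{2\pi e}\,m)$.*

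**Corollary 1.** *In the setting of Theorem 3, as $n\to\infty$, the same labels give:*

1. *for every convex 1-Lipschitz $\varphi$, an estimate of $\mathrm E\varphi(\theta)$ with mean squared error at most $(\alpha\gamma+o(1))\log m/m$;*
2. *if both class probabilities are at least $p$, an estimate of the set of achievable pairs of false and true positive rates, with mean squared Hausdorff error $O(\log m/(p^2m))$.*

The upper boundary of this set is the optimal ROC curve. Taking $\varphi(\theta)=\theta^2/2$ gives the population limit $(1-\mathrm E\theta^2)/2$ of the FR cut-edge fraction. The proofs are in Appendix C.

*Remark 1.* Over the first class, uniform labeling has risk bounded away from zero even with an unlimited pool. On $k\gg m^2$ equally likely points, it cannot distinguish $\theta\equiv0$ from independent random signs.

### 4.4 How large the pool must be

The pool size needed in Theorem 3 depends on the distribution. For finite feature spaces we can quantify it. Let $\mathcal R_\star(k,n,m)$ be the minimax value of $e_\star$ over all distributions on $\{1,\dots,k\}\times\{0,1\}$.

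**Theorem 4.** *For all $k\ge2$, $2\le m\le n$ and $\star\in\{0,{\rm pt},\infty\}$, up to universal constant factors,*
$$\mathcal R_\star(k,n,m)\asymp\min\Big\{1,\ \frac{\log(k\wedge m)}m+\frac{k}{n\log(2+mk/n)}\Big\}.$$
*If $k\wedge m\to\infty$ and $mk/n=o(\log(k\wedge m))$, then $\mathcal R_0\sim\mathcal R_{\rm pt}\sim\gamma\log(k\wedge m)/m$.*

For example, a fixed small error requires order $k/\log k$ fully labeled observations. With a pool of that same order, $k^{0.01}$ labels suffice when $k$ is large. See Appendix D for the proof.

## 5 Conclusion

With a sufficiently large pool, label queries recover the whole Bayes risk curve at a dimension-free rate, and a square-root stopping rule attains the optimal pointwise constant. The size of the feature space is paid for mainly in unlabeled data. The constant is asymptotic, and we have not tuned the framework for small budgets. For the supremum norm, our bounds leave a factor of two.

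## A Proof of Theorem 1

It suffices to prove the bound with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ and depend only on $\varepsilon$. Put $b=(\log L)^2$.

### A.1 Three lemmas

For a function on $[-1,1]$, let $\|F\|$ be its supremum norm plus its total variation. For a piecewise affine function with a bounded number of pieces, $\|F\|\le C\sup|F|$.

**Lemma 1.** *Let $F_i$ be finitely many independent random functions, and let $\Xi=\sup_c|\sum_i(F_i(c)-\mathrm EF_i(c))|$. Then:*

*(a) $\mathrm E\Xi^2\le C\sum_i\mathrm E\|F_i\|^2$.*

*(b) For every $K\ge2$,*
$$\mathrm E\Xi^2\le C\Big[\sup_c\sum_i\mathrm EF_i(c)^2+\Big(\sum_i\mathrm E\|F_i\|^4\Big)^{1/2}\Big]\log K+\frac CK\sum_i\mathrm E\|F_i\|^2 .$$

*Proof.* Symmetrize with random signs and condition on the $F_i$. Put $x=\sup_c\sum_iF_i(c)^2$ and $y=\sum_i\|F_i\|^2$. The nondecreasing function $\mu(c)=\sum_i\|F_i\|\,\mathrm{TV}(F_i;[-1,c])$ takes values in $[0,y]$, and
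$$\sum_i(F_i(c)-F_i(c'))^2\le|\mu(c)-\mu(c')| .$$
Hence the covering number at radius $r$ is at most $1+y/r^2$. Dudley's entropy integral bounds the conditional second moment of the symmetrized supremum by $Cx\log(ey/x)$.

The inequality $x\log(ey/x)\le y$ gives (a). For (b), use $x\log(ey/x)\le x\log K+y/K$, and bound $\mathrm Ex$ by applying (a) to the functions $F_i^2$. ∎

Next define a *sign test* $\sigma(r,\delta)$, for $\delta\le1$. Track $V_t=\sum_{i\le t}(X_i-r)$. Stop and return $\operatorname{sgn}V_t$ if $|V_t|\ge b/\delta$. Otherwise, stop and return $0$ if $|V_t|\le\delta t-1/\delta$.

**Lemma 2.** *Let $u=|\theta-r|/\delta$, and let $b$ be large. The sign test uses at most $(b+2)/\delta^2$ flips, and at most $(b+2)/(u\delta^2)$ in expectation. Moreover:*

*(a) If $u\le\frac12$, it returns a nonzero value with probability at most $2e^{-b/10}$, and its expected cost is at most $C/\delta^2$.*

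*(b) It returns the wrong sign with probability at most $e^{-2ub}$.*

*(c) If $u\ge2$, it returns $0$ with probability at most $e^{-u}$.*

*Proof.* The two boundaries meet by time $(b+2)/\delta^2$. The bound in expectation is Wald's identity. The centered increments are 1-sub-Gaussian.

In (a), a nonzero output requires the centered walk to reach $(b-2)/(2\delta)$ in absolute value by time $(b+2)/\delta^2$. The maximal Hoeffding inequality gives the stated bound. Survival past a time $t\ge4/\delta^2$ has probability at most $2e^{-\delta^2t/32}$, which gives the cost.

A walk with such increments and drift $\mu>0$ ever reaches $-x$ with probability at most $e^{-2\mu x}$. Assuming $\theta>r$, apply this to $V_t$ for (b) and to $V_t-\delta t$ for (c). ∎

**Lemma 3.** *Fix $M\ge2$. There are constants $R\ge4M$, $q>0$, $u_0\in(0,\frac1{2R})$ and $\delta_*>0$, and parameters for the square-root query, such that the following holds for all $r\in[-1,1]$ and $\delta\le\delta_*$. With $u=|\theta-r|/\delta$, the pass probability $\rho$ and the cost $\tau$ satisfy:*

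*(a) $\rho\ge\rho_0>0$, $\tau=O(\delta^{-2})$ and $\mathrm E\tau=O(1/(u\delta^2))$.*

*(b) If $u\ge\frac1{2R}$, then $\rho\ge(1-\varepsilon)\,q\min(u,M)^2$.*

*(c) If $u\le u_0$, then $\rho\le\varepsilon q/R^2$ and $\mathrm E\tau\le(1+\varepsilon)\,4\gamma q\,\delta^{-2}\log R$.*

*Proof.* **The Brownian problem.** Let $B$ be standard Brownian motion, let $\phi$ be the standard normal density, and put $\tau_a=\inf\{t\ge1:|B_t|\le a\sqrt t\}$. Given $B_1=x$ with $|x|>a$, optional stopping of $B_t^2-t$ gives $(a^2-1)\mathrm E(\tau_a\wedge t)\le x^2-1$. Hence
$$\mathrm E\tau_a\le1+\frac{2a\phi(a)}{a^2-1}.$$

For $y>0$, let $g(y)=\mathrm P(B_t+yt>a\sqrt t\text{ for all }t\ge1)$. This is nondecreasing in $y$. Time inversion and scaling give $g(y)=\mathrm P(\zeta>y^{-2})$, where $\zeta$ is the first time that $1+B_t=a\sqrt t$. Optional stopping gives $(a^2-1)\mathrm E(\zeta\wedge t)\le1$. Thus $\mathrm E\zeta$ is finite, and Wald's identities give $a^2\mathrm E\zeta=1+\mathrm E\zeta$. Consequently
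$$I:=\int_0^\infty g(y)y^{-3}dy=\frac{\mathrm E\zeta}2=\frac1{2(a^2-1)},\qquad \frac{\mathrm E\tau_a}{I}\le2(a^2-1)+4a\phi(a).$$
The last bound tends to $4\phi(1)=4\gamma$ as $a\downarrow1$.

**Choice of parameters.** Choose $a$ with $\mathrm E\tau_a/I\le(1+\varepsilon/4)4\gamma$. Choose $Y$ with $\int_{1/Y}^Yg(y)y^{-3}dy\ge(1-\varepsilon/2)I$. Set $[\lambda_0,\lambda_1]=[1/(2RY),MY]$, and define $q$ so that $\lambda$ has density $q\lambda/I$. For $\frac1{2R}\le u\le M$,
$$\mathrm Eg(u/\lambda)=\frac{qu^2}I\int_{u/\lambda_1}^{u/\lambda_0}g(y)y^{-3}dy\ge(1-\varepsilon/2)qu^2 .$$
At zero drift, the failure time has the law of $\tau_a/\lambda^2$. Its mean is $q\log(2RMY^2)\,\mathrm E\tau_a/I$, which is at most $(1+\varepsilon/2)4\gamma q\log R$ for large $R$.

Put $\rho_0=\varepsilon q/(3R^2)$. Choose $T_0$ so large that a driftless Brownian path passes with probability at most $\rho_0$. Truncation at $T_0$ only increases the pass probability and decreases the cost.

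**Return to coins.** Part (a) follows from the definition and Wald's identity. The increments of $W$ are bounded by 3 and have mean $\theta-r$ and variance $1-\theta^2+r^2$. Suppose $\delta\to0$ and $(\theta-r)/\delta\to y$. By Donsker's theorem, $\delta W_{\lfloor t/\delta^2\rfloor}$ then converges to $B_t+yt$, however $r$ varies.

Staying strictly beyond the boundary on a compact interval is an open event. Therefore $\liminf\rho\ge\mathrm Eg(|y|/\lambda)$ for $y\neq0$. If instead $u\to\infty$, then $\rho\to1$. So no sequence with $\delta\to0$ can violate (b).

If $\delta,u\to0$, the outcome and the bounded rescaled cost converge in law, because Brownian motion crosses the boundaries as soon as it touches them. So no such sequence can violate (c). This gives $u_0$ and $\delta_*$. ∎

### A.2 The first stage

Apply Lemma 3 with $M=\log(1/\varepsilon)$. Put $\delta_j=\delta_0R^{-j}$, and let $J$ be the largest index with $\delta_J^2\ge L^{3/4}/m$. Then $J\log R=(1+o(1))L$ and $\delta_J^2=o(L/m)$.

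Draw $H=\lceil L^{1/5}\rceil$ coins and flip each $\lceil b/\delta_J^2\rceil$ times, at total cost $o(m)$. The knots $c_0<c_1<\cdots$ are the distinct values among their sample means and $\pm1$.

The *core* of a gap between adjacent knots consists of its points at distance more than $\delta_J/2$ from both ends. Let $w$ be the largest probability that the law of $\theta$ gives to a core. Except with probability $2He^{-b/8}$, no core contains the true mean of any of the $H$ coins. The expected largest spacing of $H$ uniform points is $O(\log H/H)$, so
$$\mathrm Ew=O(L^{-1/5}\log L).\tag{1}$$
From now on we condition on the knots.

### A.3 The second stage

**Clusters.** At level $j$, join adjacent knots whose distance is at most $\delta_j/L^2$. The resulting clusters have diameter at most $\delta_j/L$. Let $r_j(h)$ be the leftmost knot in the cluster of $c_h$.

Call $j\in\{1,\dots,J-1\}$ *clean* if $L^{11}/\sqrt m\le\delta_j\le1/L$ and no gap has length in $[\delta_{j+1}/L^2,\ \delta_jL^2]$. All but $O(H\log L)$ levels are clean. At a clean level, $r_{j+1}=r_j$, and distinct clusters are more than $\delta_jL^2$ apart.

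**Telescoping.** Put $\sigma_0(h)=\operatorname{sgn}(\hat\theta-c_h)$ and $\sigma_j(h)=\sigma(r_j(h),\delta_j)$ for $j\ge1$. On one coin, define
$$D_j(h)=(\sigma_{j+1}(h)-\sigma_j(h))(\bar X-c_h).$$
The two tests use separate flips. The mean $\bar X$ uses $\lceil b/\delta_{j+1}^2\rceil$ further flips, which are taken only if the tests disagree.

For $j\ge1$, Lemma 2 gives $\mathrm E[(\theta-c_h)^2(\sigma_j(h)-\operatorname{sgn}(\theta-c_h))^2]=O(\delta_j^2)$. For $j=0$ the same expectation is at most $4\Delta^2$. It follows that $\mathrm ED_j(h)^2=O(\delta_j^2)$ for $j\ge1$, that $\mathrm ED_0(h)^2=O(\delta_0^2+\Delta^2)$, and that
$$U(c_h)=\mathrm E[\sigma_0(h)(X-c_h)]+\sum_{j<J}\mathrm ED_j(h)+O(\delta_J).\tag{2}$$

For each knot separately, estimate the first term of (2) from $\lceil m/\sqrt L\rceil$ coins. Estimate each term whose level is not clean from $\lceil m\delta_j^2/\sqrt L\rceil$ coins. The total cost is $O(H^2b\,m\log L/\sqrt L)=o(m)$. The variances, summed over all knots and levels, total $(1+\Delta^2/\delta_0^2)\,o(L/m)$.

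**Trials at clean levels.** A *trial* for a clean level $j$ and a cluster with leftmost knot $r$ proceeds as follows.

1. Draw a coin and run the square-root query at $(r,\delta_j)$. If it fails, output $0$.
2. Run the two sign tests. If they agree, output $0$.
3. Obtain $\bar X$. Repeat the square-root query on this coin until it passes $\lceil1/\varepsilon\rceil$ more times. Let $Q$ be the number of repetitions divided by $\lceil1/\varepsilon\rceil$.
4. Output $QD_j(h)$ for every knot $c_h$ of the cluster.

Given $\theta$, we have $\mathrm EQ=1/\rho$ and $\mathrm EQ^2\le(1+\varepsilon)/\rho^2$. The output is therefore unbiased for $\mathrm ED_j(h)$. Write it as $\xi+(r-c_h)\xi'$, where $\xi$ is the output for the knot $r$. Then $\mathrm E\xi'^2=O(1)$.

Put $m_0=mL^{-20}$ and $A_t=(1+\varepsilon^2-t/J)^{1/2}$. A *batch* consists of
$$N_j=\Big\lceil\frac{m_0\delta_j^2}{qA_j}\Big\rceil$$
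independent trials for each clean level and each of its clusters, averaged within each such pair. Rounding is negligible, because $m_0\delta_j^2\ge L^2$.

Let $d(\theta)$ be the distance from $\theta$ to the nearest knot. Let $j(\theta)$ be $\log_R(\delta_0/d(\theta))$, truncated to $[0,J]$, and put $\bar A=\mathrm EA_{j(\theta)}$. We claim that
$$\sum_{(j,r)}\frac{\mathrm E\xi^2}{N_j}\le\frac{\bar A+C\varepsilon}{m_0},\qquad \mu:=\mathrm E[\text{cost of a batch}]\le8\gamma m_0L(1-\bar A+C\varepsilon).\tag{3}$$

To prove this, fix $\theta$ and write $u=|\theta-r|/\delta_j$ for each pair $(j,r)$. There are $O(LH)$ pairs. At each level at most one cluster has $u\le L^2/3$, and for that cluster
$$u-1/L\le d(\theta)/\delta_j\le u.\tag{4}$$

*Variance.* Let $\chi=\mathrm E[(\sigma_{j+1}-\sigma_j)^2\mid\theta]$. A pair contributes at most
$$(1+\varepsilon)\,\chi\,\Big(u^2+\frac1{bR^2}\Big)\frac{qA_j}{\rho}$$
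to $m_0$ times the first sum in (3). There are three cases.

- If $u\le\frac1{2R}$, then $\chi=O(e^{-b/10})$ and $\rho\ge\rho_0$. These pairs contribute $o(1)$ in total.
- If $u>M$, then $\chi\le16e^{-u}$, and the contribution is at most $Cu^2e^{-u}/M^2$. The pairs with $u>L^2/3$ are negligible. By (4) and the geometric spacing of the levels, the others total at most $Ce^{-M}=C\varepsilon$.
- If $\frac1{2R}<u\le M$, then $A_j=A_{j(\theta)}+o(1)$. By Lemma 3(b), the contribution is at most $(1+C\varepsilon)\chi A_j$.

By (4) and $R\ge4M$, the third case contains at most two pairs. If it contains one, then $\chi\le1+o(1)$, since wrong signs have probability $o(1)$ by Lemma 2(a,b). If it contains two, they have consecutive levels $j,j+1$ and the same $r$. Put $s=\operatorname{sgn}(\theta-r)$. Except with probability $C\varepsilon$,
$$\sigma_j=0,\qquad\sigma_{j+1}\in\{0,s\},\qquad\sigma_{j+2}=s.$$
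So the two values of $\chi$ sum to at most $1+C\varepsilon$. Averaging over $\theta$ proves the first half of (3).

*Cost.* Suppose $u\le u_0$. By Lemmas 3(c) and 2(a), the expected cost of a trial is at most $(1+C\varepsilon)4\gamma q\,\delta_j^{-2}\log R$. Such pairs have $j\le j(\theta)$, and there is at most one per level. Also
$$\sum_{j\le j(\theta)}\frac1{A_j}\le2J(A_0-A_{j(\theta)})+O(1).$$
If $u>u_0$, the expected cost of a trial is $O(b/(u\delta_j^2))$. By (4), the sum of $1/u$ over these pairs is $O(1+H/L)$. They add $O(bm_0)=o(m_0L)$ to the cost of a batch. This proves (3).

**Spending the budget.** Run $\lceil L^{10}\rceil$ pilot batches, and let $\hat\mu$ be their mean cost. Then average
$$K=\Big\lfloor\frac{(1-2\varepsilon)m}{\hat\mu+3\varepsilon m_0L}\Big\rfloor$$
new batches. Abort, estimating all clean terms by $0$, if $K=0$ or if the batches would use more than $(1-\varepsilon)m$ flips in total.

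A trial costs $O((b+Q)/\delta_j^2)$, and $Q$ has uniformly exponential tails because $\rho\ge\rho_0$. The cost of a batch thus has sub-exponential norm $O(m_0LHb)=O(m_0L^2)$. By Bernstein's inequality, except with probability $O(e^{-L^7})$, we have $|\hat\mu-\mu|\le\varepsilon m_0L$ and no abort occurs.

The exceptional event contributes $o(L/m)$ to the risk. Indeed, the clean terms of (2) sum to $O(\delta_0)$, where $\delta_0^2=e^{2L}/m$, and a single batch has variance $O(1/m_0)$ at each knot.

Given a pilot with $|\hat\mu-\mu|\le\varepsilon m_0L$, the centered averages of $\xi$ are independent across pairs. By (3), their total variance satisfies
$$\mathcal V\le(1+C\varepsilon)(\bar A+C\varepsilon)(1-\bar A+C\varepsilon)\frac{8\gamma L}m\le(1+C\varepsilon)\frac{2\gamma L}m .\tag{5}$$
Since $|r-c_h|\le\delta_j/L$, the $\xi'$ terms have variance $O(H/(Lm_0K))=o(L/m)$, summed over all knots. So (5) gives the pointwise bound at the knots.

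**The maximum over knots.** The pairs $(j,r)$ form a tree under inclusion of clusters, after adding a root. The $\xi$ error at a knot is a sum of independent centered variables $\bar\xi_v$ along a path from the root.

Let $G_v\ge0$ be the largest sum along a path starting just below $v$, allowing the empty path. Then
$$G_v^2\le\sum_{v'\text{ child of }v}(\bar\xi_{v'}+G_{v'})^2,$$
and the cross terms have mean zero. Induction gives $\mathrm EG_{\rm root}^2\le\mathcal V$. Applying this to both signs shows that the largest squared error has mean at most $2\mathcal V$.

### A.4 The third stage

For $c=\lambda c_h+(1-\lambda)c_{h+1}$ with $\lambda\in[0,1]$, put
$$T_c(y)=\lambda|y-c_h|+(1-\lambda)|y-c_{h+1}|-|y-c| .$$
Then $U(c)=\lambda U(c_h)+(1-\lambda)U(c_{h+1})-\mathrm ET_c(\theta)$. We estimate the last term uniformly in $c$.

The function $T_c$ is 2-Lipschitz and vanishes outside the gap. Define
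$$g_j(c;x,y)=\mathbf 1\{c_h+\delta_j<x<c_{h+1}-\delta_j\}\Big[\lambda(y-c_h)+(1-\lambda)(c_{h+1}-y)-\operatorname{sgn}(x-c)\mathbf 1\{|x-c|>\delta_j\}(y-c)\Big].$$
This is affine in $y$, and
$$|g_j(c;x,y)-T_c(\theta)|\le2\delta_j+4|x-\theta|+2|y-\theta|.\tag{6}$$

Let $x_0=\hat\theta$. For $j\ge1$, let $x_j$ be the mean of $\lceil b/\delta_j^2\rceil$ flips. With $y$ the mean of $\lceil b/\delta_{j+1}^2\rceil$ further flips, put
$$F_j(c)=g_{j+1}(c;x_{j+1},y)-g_j(c;x_j,y).$$
Uniformly in $c$,
$$\mathrm ET_c(\theta)=\mathrm Eg_0(c;\hat\theta,X)+\sum_{j<J}\mathrm EF_j(c)+O(\delta_J).$$
Each random function here vanishes outside at most two gaps and has a bounded number of affine pieces. So (6) controls its norm.

Estimate the first term from $\lceil m/\sqrt L\rceil$ coins, and $\mathrm EF_0$ from $\lceil m\delta_0^2/\sqrt L\rceil$ coins. By Lemma 1(a), their squared supremum errors have mean $(1+\Delta^2/\delta_0^2)\,O(\sqrt L/m)$.

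For $j\ge1$, use $N_j'=\lceil\max(m_1\delta_j^2,\sqrt L)\rceil$ coins, where $m_1=mL^{-11/10}$. The cost of the whole stage is $O(bmL^{-1/10})=o(m)$.

Fix $c$ and $j\ge1$. Except with probability $4e^{-b/8}$, we have $|x_i-\theta|\le\delta_i/2$ for $i=j,j+1$. On this event, $F_j(c)\neq0$ requires both of the following:

- $\theta$ lies in the core of the gap;
- its distance to one of $c_h,c,c_{h+1}$ lies in $[\delta_{j+1}/2,\ 3\delta_j/2]$.

For each $\theta$, the second condition holds at $O(1)$ levels. Also $\mathrm E\|F_j\|^4=O(\delta_j^4)$ by (6). Therefore
$$\sum_{j\ge1}\frac{\mathrm EF_j(c)^2}{N_j'}=O\Big(\frac{w+Le^{-b/16}}{m_1}\Big),\qquad \sum_{j\ge1}\frac{\mathrm E\|F_j\|^4}{N_j'^3}=O\Big(\frac{L^{-1/2}}{m_1^2}\Big),\qquad \sum_{j\ge1}\frac{\mathrm E\|F_j\|^2}{N_j'}=O\Big(\frac L{m_1}\Big).$$
Apply Lemma 1(b) with $K=L^2$, and average over the knots using (1). The squared supremum error has mean $O(L^{9/10}\log^2L/m)=o(L/m)$.

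Linear interpolation does not increase either the largest pointwise risk or the supremum error. Adding the errors of the two stages in $L^2$ proves Theorem 1. ∎

## B Proof of Theorem 2

Here $o(\cdot)$ refers to $k\to\infty$ with $\varepsilon$ fixed, uniformly in $m\ge k$. As before, it suffices to obtain $C\varepsilon$ in place of $\varepsilon$.

**The prior.** Put
$$y_0=\frac{\log k}{\sqrt m},\qquad y_1=\frac{\sqrt{k/m}}{\log k},\qquad L=\log\frac{y_1}{y_0}\sim\tfrac12\log k,\qquad\nu=\frac{1-\varepsilon^2}{2L}.$$
Let $G_0$ be the law of a symmetric variable $Y$ that has an atom of mass $\varepsilon$ at $0$ and satisfies
$$P(y):=\mathrm P(|Y|\le y)=\sqrt{\varepsilon^2+2\nu\log(y/y_0)}\qquad(y_0\le y\le y_1).$$
Thus $P=\varepsilon$ below $y_0$ and $P=1$ above $y_1$. Uniformly in $y>0$,
$$P(Ly)\le(1+o(1))P(y).\tag{7}$$

For $y_0\le|y|\le y_1$, put $h(y)=P(|y|)/|y|$. Choose $h(0)$ so that $\mathrm Eh(Y)=0$. On $[y_0,y_1]$ we have
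$$h\,dP=\nu y^{-2}dy,\qquad h^2dP=\nu P(y)y^{-3}dy .$$
For $|\xi|\le\xi_0:=L^{3/4}/\sqrt m$, define $dG_\xi=(1+\xi h)\,dG_0$. This is a probability law, and $\sup|\xi h|=o(1)$.

Draw $\xi$ with density $\xi_0^{-1}\cos^2(\pi\xi/2\xi_0)$. Then give the $k$ points independent values $\theta=\tanh Y$, with $Y\sim G_\xi$.

The mean $\Psi(\xi)=\int|\tanh y|\,dG_\xi$ is affine in $\xi$, with slope $(1+o(1))\nu L$. The target $U(0)$ differs from $\Psi(\xi)$ by at most $y_1/\sqrt k=o(m^{-1/2})$ in $L^2$. So it suffices to bound the risk of estimating $\Psi(\xi)$.

**Lemma 4.** *Flip one coin of mean $\tanh Y$, where $Y\sim G_0$, until a bounded stopping time $\tau$. Let $\hat h$ be the posterior mean of $h(Y)$. Uniformly in $\tau$,*
$$\mathrm E\hat h^2\le(1+C\varepsilon+o(1))\,\frac{\nu}{4\gamma}\,\mathrm E\tau .$$

*Proof.* Put $\Lambda=1/(4\gamma)$. We may assume that $\tau\ge1$.

**Brownian embedding.** The successive moves by $\pm1$ of a Brownian motion $B$ with drift $Y$ are flips of mean $\tanh Y$. Each takes expected time $\tanh(Y)/Y\le1$. Observing more of the path can only increase $\mathrm E\hat h^2$. Extending the observation to time at least $\varepsilon$ adds at most $\varepsilon\mathrm E\tau$ to its expected duration. By truncation, it suffices to prove the bound for a bounded Brownian stopping time $T\ge\varepsilon$, with $\mathrm ET$ in place of $\mathrm E\tau$ and an additional term $C\varepsilon\nu$.

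**A verification function.** Let $v$ be even, with $v=0$ on $[-1,1]$ and
$$v(x)=\Lambda(x-1)^2+\sqrt{\frac\pi2}\int_1^x\frac{(x-z)^2}2e^{z^2/2}dz\qquad(x\ge1).$$
For $x>1$, the function $v-xv'/2+v''/2$ has zero second derivative. At $x=1$ its value is $\Lambda$, and its derivative is $-\Lambda+\sqrt{2\pi e}/4=0$. So it equals $\Lambda$ for all $x>1$. Hence $V(s,t)=t\,v(s/\sqrt t)$ satisfies
$$\big(\partial_t+\tfrac12\partial_s^2\big)V=\Lambda\,\mathbf 1\{|s|>\sqrt t\}\le\Lambda$$
away from the boundary $|s|=\sqrt t$.

The function $V$ is nonnegative, $C^1$ and piecewise $C^2$. Also $v(x)\asymp x^{-3}e^{x^2/2}$ as $x\to\infty$, so $v$ is integrable under the standard normal law.

Let $\mathrm E_W$ denote expectation at zero drift. Apply Itô's formula from time $\varepsilon$, with localization and Fatou's lemma. For any nonincreasing, absolutely continuous $f$ with values in $[0,1]$, this gives
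$$\mathrm E_W[f(T)V(B_T,T)]\le C\varepsilon+\Lambda\,\mathrm E_W\int_0^Tf(t)\,dt.\tag{8}$$

Now put $w(x)=\int_1^\infty\cosh(zx)e^{-z^2/2}z^{-3}dz$. For $x>1$,
$$w'''(x)\le\sqrt{\pi/2}\,e^{x^2/2}=v'''(x).$$
So $w-v$ is at most a quadratic polynomial there. We can therefore fix $A$ such that $w\le(1+\varepsilon)v$ on $(A,\infty)$.

**The posterior mean.** Let $\ell_y=\cosh(yB_T)e^{-y^2T/2}$ and $x=|B_T|/\sqrt T$. By Girsanov's theorem, $\mathrm E\hat h^2=\mathrm E_W[N^2/D]$, where
$$N=\nu\int_{y_0}^{y_1}(\ell_y-1)y^{-2}dy,\qquad D=\varepsilon+\int_{y_0}^{y_1}\ell_y\,dP(y).$$
Let $N_2$ and $N_3$ be the parts of $\mathbf 1\{x>A\}\,\nu\int_{y_0}^{y_1}\ell_yy^{-2}dy$ with $1<y\sqrt T\le L$ and with $y\sqrt T>L$, respectively. Put $N_1=N-N_2-N_3$.

For $y\sqrt T\le1$ we have $|\ell_y-1|\le y^2T\cosh x$, and always $\ell_y\le e^{x^2/2}$. Thus
$$|N_1|\le\nu\sqrt T\,(\cosh x+1+e^{A^2/2}).$$
Use $D\ge\varepsilon$, $\cosh^2x\le C(1+v(x))$, inequality (8) with $f=1$, and $\mathrm E_WT\le\mathrm ET/\varepsilon$. These give $\mathrm E_W[N_1^2/D]=O(\nu^2)\,\mathrm ET=o(\nu)\,\mathrm ET$.

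By Cauchy–Schwarz,
$$\mathrm E_W[N_3^2/D]\le\mathrm E[h(Y)^2;\,Y^2T>L^2]\le\mathrm ET/L^2=o(\nu)\,\mathrm ET .$$

By Cauchy–Schwarz and (7),
$$N_2^2/D\le\mathbf 1\{x>A\}\,\nu P(L/\sqrt T)\,T\,w(x)\le(1+\varepsilon+o(1))\,\nu P(T^{-1/2})V(B_T,T).$$
Apply (8) with $f(t)=P(t^{-1/2})$. At time $t$, the mixture likelihood ratio is at least
$$e^{-1/(2L^2)}P\big(1/(L\sqrt t)\big)\ge(1-o(1))f(t).$$
Hence $\mathrm E_W\int_0^Tf\le(1+o(1))\mathrm ET$. Minkowski's inequality combines the three parts and proves the lemma. ∎

**From one coin to the whole scheme.** The law of the features and of the scheme's randomness does not depend on $\xi$. The likelihood of the labels factorizes over the $k$ points. The score is $\sum_x\hat h_x/(1+\xi\hat h_x)$, where $\hat h_x$ is the $G_0$-posterior mean of $h$ at the point $x$.

Each summand is a martingale in the number of queries, and it changes only when its own point is queried. So the summands are orthogonal.

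Condition on the features, the scheme's randomness, and the label sequences at all other points. The number $\tau_x$ of labels read at $x$ is then a stopping time. Replacing $G_\xi$ by $G_0$ at this one point changes nonnegative expectations by a factor $1+o(1)$. Since $\sum_x\tau_x\le m$, Lemma 4 bounds the Fisher information by $(1+C\varepsilon+o(1))\nu m/(4\gamma)$.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes risk for $\xi$ is at least the reciprocal of the sum of the average Fisher information and the prior's information. The latter equals $\pi^2/\xi_0^2=o(\nu m)$. The Bayes risk for $\Psi(\xi)$ is therefore at least
$$(1-C\varepsilon-o(1))\frac{4\gamma(\nu L)^2}{\nu m}\ge(1-C\varepsilon-o(1))\,\gamma\,\frac{\log k}m .\qquad∎$$

## C Proofs of Theorem 3 and Corollary 1

**The classifier.** For the first class, take $\hat\theta=0$ and $\delta_0=1$.

For the Hölder class, set aside $m'=\lfloor m/\log m\rfloor$ labeled points. Truncated least squares on a $K$-dimensional linear space has mean squared $L^2$ error at most $CK\log m'/m'$ plus eight times the squared approximation error. This holds for every feature distribution (Györfi et al., 2002, Theorem 11.3). Piecewise polynomials with $K\asymp m^\alpha$ then give the bound $\delta_0^2\asymp m^{\alpha-1}\log^2m$.

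In both cases $L=(\alpha/2+o(1))\log m$.

**The cells.** Use cubes of side $n^{-1/(2d)}$ on the remaining pool. Let $\theta_i$ be the mean of the coin at $S_i$. Let $\bar\theta_n(s)$ be the population average of $\theta$ over the cube containing $s$.

Continuous functions of compact support are dense in $L^2$, so $\bar\theta_n\to\theta$ in $L^2$. Conditioning on cube memberships shows that the average of $\mathrm E(\theta_i-\bar\theta_n(S_i))^2$ is at most the expected number of occupied cubes per pool point. This tends to zero, because the feature law is tight and a bounded set meets only $O(\sqrt n)$ cubes.

Together with Lemma 1(a), this shows that the curve of the coin population converges to $U$ in mean squared supremum norm. It also shows that $\limsup_n\mathrm E\Delta^2\le\delta_0^2$. Apply Theorem 1 conditionally on the pool and the classifier, and let $\varepsilon\to0$ slowly with $m$. This proves the upper bounds.

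**Lower bound.** Apply Theorem 2 with $k=\lfloor m^\alpha\rfloor$ grid points in $[0,1]^d$. In the Hölder case, the prescribed values are $o(k^{-\beta/d})$. Disjoint smooth bumps extend them to a function in the Hölder ball.

Estimates may be clipped to $[0,2]$. The reverse Fatou lemma then transfers the Bayes bound, which holds for each $n$, to $\sup_P\limsup_n$. This proves Theorem 3. ∎

**Proof of Corollary 1.** A convex 1-Lipschitz function on $[-1,1]$ can be written as
$$\varphi(\theta)=\text{const}+\int|\theta-c|\,\eta(dc),$$
where $\eta$ is a probability measure on $[-1,1]$. Estimate its mean by $\text{const}+\int\hat U\,d\eta$, and apply Minkowski's inequality.

For the second claim, consider the convex set of pairs $(\mathrm P(\psi=1,Z=0),\mathrm P(\psi=1,Z=1))$, as $\psi$ ranges over randomized classifiers. Its support function in a unit direction $(x,y)$ is
$$\mathrm E\big(x(1-\theta)/2+y(1+\theta)/2\big)_+ .$$
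This is a combination, with bounded coefficients, of $1$, $U(1)$ and one other value of $U$.

Choose a distribution whose curve $U'$ is within $1/m$ of being closest to $\hat U$. Then $\sup|U'-U|\le2\sup|\hat U-U|+1/m$. The two convex sets are within Hausdorff distance $C\sup|U'-U|$, and the class probabilities differ by at most the same amount. Dividing the coordinates by the class probabilities gives the claim. ∎

## D Proof of Theorem 4

Put $z=mk/n$.

### D.1 Upper bound

The empirical curve of $n$ labeled points is within twice the $\ell_1$ error of the empirical distribution. So its squared supremum error has mean at most $8k/n$. If $k$ is bounded, apply this to $m$ labeled points. If $m$ is bounded, the claim is trivial. We may therefore assume that $k\wedge m$ is large.

**The curve of the pool.** Take the $k$ values as cells. Cell averages of $m'=\lceil\varepsilon m\rceil$ uniformly drawn pool labels, with $0$ for unsampled cells, give $\mathrm E\Delta^2\le3k/m'$. Use $\delta_0^2=3k/m'$ if this is at most 1. Otherwise use $\hat\theta=0$ and $\delta_0=1$. Then $L=\frac12\log(k\wedge m)+O_\varepsilon(1)$.

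By Theorem 1, the pool's curve can be estimated with pointwise risk at most $(1+C\varepsilon)\gamma\log(k\wedge m)/m$, and with twice this risk in supremum norm. Together with Theorem 2, applied on $k\wedge m$ points, this proves the last sentence of Theorem 4. It also proves the upper bound when $z\le e^8$.

Now assume $z>e^8$. We may also assume $k/n\le\log z$, since otherwise the claimed bound has order 1. We spend half the budget on the pool's curve and half on correcting its bias.

**Poissonization.** Use only the first $N\sim\mathrm{Poisson}(n/2)$ points. If $N>n$, output $0$; this adds at most $C/n$ to the risk. The numbers $A_x,B_x$ of ones and zeros at $x$ are independent Poisson variables, with means $a_x,b_x$.

With $F_c(a,b)=|(1-c)a-(1+c)b|$, we have $U(c)=\frac2n\sum_xF_c(a_x,b_x)$. The preceding step estimates
$$U_{\rm pool}(c)=\frac2n\sum_xF_c(A_x,B_x)$$
with supremum risk at most $C\log(k\wedge m)/m$.

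**Bias correction.** From $(A_x,B_x)$, generate $Y_x\in\mathbb R^2$ whose squared coordinates are independent $\chi^2_{1+2A_x}$ and $\chi^2_{1+2B_x}$ variables. By the Poisson mixture formula for the noncentral $\chi^2$ law, $Y_x$ is distributed, up to signs, as $\mathcal N(\mu_x,I)$ with $\mu_x=(\sqrt{2a_x},\sqrt{2b_x})$.

Put $f_c(y)=F_c(y_1^2/2,y_2^2/2)$. Then
$$|f_c(y+v)-f_c(y)|\le2|y||v|+|v|^2.\tag{9}$$

Let $\kappa$ be a smooth radial function supported in the unit disc, with $\kappa(0)=1$. Put $\Omega^2=\frac18\log z$. Let $K_\Omega$ and $\tilde K$ have Fourier transforms $\kappa(\xi/\Omega)$ and $\kappa(\xi/\Omega)e^{|\xi|^2/2}$, respectively. Both integrate to 1. Integration by parts gives $|\tilde K(v)|\le Ce^{\Omega^2}(1+|v|)^{-6}$. Define
$$\Gamma_x(c)=\int\big[f_c(Y_x+v)-F_c(A_x,B_x)\big]\tilde K(v)\,dv .$$

The function $f_c*\tilde K$ is even in each coordinate. Hence
$$\mathrm E[F_c(A_x,B_x)+\Gamma_x(c)]=(f_c*K_\Omega)(\mu_x).$$
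By (9), this is within $C(\sqrt{a_x+b_x}/\Omega+\Omega^{-2})$ of $F_c(a_x,b_x)$. The bracket in the definition of $\Gamma_x$ has at most three affine pieces in $c$, so
$$\mathrm E\|\Gamma_x\|^2\le Ce^{2\Omega^2}(1+a_x+b_x).$$

Select each $x$ independently with probability $\rho=m/(2n\sqrt z)$, and label all points at the selected values. Add $\frac2{n\rho}\sum_{x\text{ selected}}\Gamma_x$ to $U_{\rm pool}$. By Cauchy–Schwarz, the squared bias is at most $Ck/(n\log z)$, uniformly in $c$.

Apply Lemma 1(a) to the independent functions
$$F_c(A_x,B_x)-F_c(a_x,b_x)+\rho^{-1}\mathbf 1\{x\text{ selected}\}\,\Gamma_x(c).$$
The mean squared supremum fluctuation is at most
$$\frac{Ce^{2\Omega^2}(n+k)}{\rho n^2}\le Cz^{-1/4}\Big(1+\frac kn\Big)\frac kn\le\frac{Ck}{n\log z}.$$

If the selected values contain more than $m/2$ points, omit the correction without querying them. Given the pool, this has probability at most $z^{-1/2}$, by Markov's inequality. Since $\mathrm E\sup|U_{\rm pool}-U|^2\le Ck/n$, it adds at most $Cz^{-1/2}k/n$ to the risk. This proves the upper bound.

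### D.2 Lower bound

Two constant posteriors, $\theta=\frac12$ and $\theta=\frac12+\frac1{10\sqrt m}$, give $\mathcal R_0\gtrsim1/m$. With Theorem 2, this gives $\mathcal R_0\gtrsim\log(k\wedge m)/m$. Since $k/n=z/m$, it remains to treat large $z$. Note that $k\ge z$.

Put $\omega^2=256\log z$ and $T=\max\{2n/k,\ C_1/\omega^2\}$, where $C_1$ is a large constant. It suffices to prove $\mathcal R_0\gtrsim1/(\omega^2T)$. We construct two priors for the Poisson intensities $(a,b)$ of a feature value. Write $w=a+b$ and $\theta=(a-b)/w$.

**An oscillating measure.** Let $K(x)=\big(\frac{\sin(x/16)}{x/16}\big)^8$ and $\psi(x)=K(x)\cos x$. Then
$$|K(x+iy)|\le Ce^{|y|/2}(1+|x|)^{-8}.$$
The Fourier transform $\hat\psi$ is nonnegative and vanishes near $0$. Hence
$$\int|x|\psi(x)\,dx=-\frac1\pi\int\frac{\hat\psi(\xi)}{\xi^2}\,d\xi<0.$$

For complex $t$, put $a(t)=|\sqrt T+t|^2$. Define two intensity pairs with the same total:
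$$p_1(t)=(a(t),T),\qquad p_2(t)=\Big(\frac{a(t)+T}2,\frac{a(t)+T}2\Big).$$
Let $\nu(dt)=c_0\,\omega\psi(\omega t)\,dt$ on $[-z,z]$, where $c_0$ is a small constant. Put $D=(p_1)_*\nu-(p_2)_*\nu$, the difference of its two images. For large $C_1$ and $z$,
$$\Big|\int|a-b|\,dD\Big|=\Big|\int|2\sqrt T\,t+t^2|\,\nu(dt)\Big|\gtrsim\frac{\sqrt T}\omega .\tag{10}$$

**The priors.** Let $\mathcal C$ consist of the other three sides of the rectangle with base $[-z,z]$ and height $\omega/8$. On $\mathcal C$, define
$$\eta(dt)=c_0\,\omega\,|K(\omega t)e^{i\omega t}|\,e^{2(\operatorname{Im}t)^2}|dt| .$$
With $y=\operatorname{Im}t$, its density is at most $C\omega(1+\omega|\operatorname{Re}t|)^{-8}e^{-\omega y/2+2y^2}$. The top side has mass at most $Ce^{-\omega^2/32}=Cz^{-8}$. The vertical sides also have mass at most $Cz^{-8}$.

Let $\Pi$ be the sum of the images of $|\nu|+z^3\eta$ under $p_1$ and $p_2$, completed to a probability measure by an atom at $(T,T)$. Then $\Pi_\pm=\Pi\pm D$ are probability measures, and *they give $w$ the same law*.

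Draw the $k$ intensity pairs independently from $\Pi_+$, or independently from $\Pi_-$, and generate the Poisson pool. The unlabeled pool has exactly the same law in both cases.

**Information in one label.** Suppose a value occurs $N$ times, and $i$ ones and $j$ zeros have been revealed there. Its likelihood is proportional to
$$\ell(a,b)=e^{-w}w^{N-i-j}a^ib^j .$$
For real $t$, the functions $\ell(p_1(t))$ and $\ell(p_2(t))$ are restrictions of entire functions, obtained by using $\zeta^2$ for $a(t)$, where $\zeta=\sqrt T+t$. We have
$$|e^{-\zeta^2}|=e^{-|\zeta|^2+2y^2},\qquad|\zeta^2+T|\le|\zeta|^2+T.$$
So these extensions have modulus at most $e^{2y^2}\ell(p_1(t))$ and $e^{2y^2}\ell(p_2(t))$, respectively. Write $\cos\omega t=\operatorname{Re}e^{i\omega t}$, and move the integral from $[-z,z]$ to $\mathcal C$. This gives
$$\Big|\int\ell\,dD\Big|\le z^{-3}\int\ell\,d\Pi.\tag{11}$$

Throughout the rectangle,
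$$\frac{|\zeta^2-T|}{|\zeta|^2+T}\le\frac{\sqrt2\,|t|}{\sqrt T}\le\frac{3z}{\sqrt T}.$$
In particular, $|\theta|\le3z/\sqrt T$ on the support of $\Pi$. When $N>i+j$, the product $\ell\theta$ also extends to an entire function, and the same argument gives
$$\Big|\int\ell\theta\,dD\Big|\le\frac{3z^{-2}}{\sqrt T}\int\ell\,d\Pi.\tag{12}$$

By (11), the predictive probabilities of each possible next label under $\Pi_+$ and $\Pi_-$ have ratio $1+O(z^{-3})$. Their Kullback–Leibler divergence is thus $O(z^{-6})$, which is $O(z^{-4}/T)$ when $T\le36z^2$.

When $T>36z^2$, we have $|\theta|\le\frac12$. By (11) and (12), the predictive means differ by $O(z^{-2}/\sqrt T)$. So the divergence is again $O(z^{-4}/T)$.

These bounds hold after every history. By the chain rule and $m/T\le z$, the divergence between the two full transcripts is $O(z^{-3})$.

**Separation.** Under both priors, $(a-b)^2$ and $(w-2T)^2$ have means at most
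$$C\Big(\frac T{\omega^2}+\frac1{\omega^4}\Big)+Cz^{-5}(z^2T+z^4)\le\frac{CT}{\omega^2}.$$
Also $w\ge T$, and the common mean $\bar w$ of $w$ is at most $3T$.

The normalized distribution has $U(0)=\sum_x|a_x-b_x|/\sum_xw_x$. By Chebyshev's inequality, with probability at least $0.99$ this is within $C/(\omega\sqrt{Tk})$ of $\bar w^{-1}\int|a-b|\,d\Pi_\pm$. By (10), the two centers are at least a constant times $1/(\omega\sqrt T)$ apart. This dominates the fluctuations, since $k\ge z$ is large.

Finally, the total intensity is at least $kT\ge\max\{2n,\ C_1z/\omega^2\}$. So the Poisson pool has at least $n$ points with probability at least $0.99$. Its first $n$ points, in random order, are i.i.d. from the normalized distribution.

A scheme with risk below a sufficiently small multiple of $1/(\omega^2T)$ would therefore distinguish the two priors with probability at least $0.9$. This contradicts the divergence bound, and proves Theorem 4. ∎
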